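# Bayesian Re-Solving Explorer: Second-Order Optimal Minimax Model Estimation in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the largest posterior variance $M_T$ of the transition rows of an unknown Markov decision process (MDP) can be made with $T$ transitions. Bayesian $\kappa$-Explorer (Gu, Mitra and Javidi, 2026b) guarantees $M_T\le\eta^{-1/\kappa}C^\star/T+\widetilde{\mathcal O}(T^{-4/3})$, where $C^\star$ is the optimal allocation constant and $\eta^{-1/\kappa}>1$. That guarantee requires a stability assumption and an instance-dependent choice of $\eta$. We give a posterior-mean planner that requires neither. On every communicating MDP with nondeterministic transition rows, it achieves $M_T\le C^\star/T+\mathcal O(\sqrt{\log(2/\delta)}\,T^{-3/2})$ with probability $1-\delta$, and

$$\mathbb E M_T=\frac{C^\star}{T}+\frac{\Gamma^\star}{T^{3/2}}+\mathcal O(T^{-2}),$$

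where $\Gamma^\star$ is an explicit Gaussian expectation. We prove a matching lower bound for all adaptive strategies, including those that know the kernel. Not knowing the kernel therefore costs only a bounded number of transitions.

## 1. Introduction

An agent that wants a uniformly accurate model of an MDP should spend more of its budget on the noisier state–action pairs. When each distribution can be sampled directly, adaptive allocation approaches the oracle squared error within $\widetilde{\mathcal O}(T^{-3/2})$ (Carpentier et al., 2011; Shekhar et al., 2019).

In an MDP, the allocation must also obey unknown flow constraints, and the worst-case criterion is not differentiable. Tarbouriech and Lazaric (2019) and Tarbouriech et al. (2020) apply Frank–Wolfe methods to smooth or smoothed estimation criteria. Cheung (2019) treats concave objectives in communicating MDPs. The $\kappa$-Explorer of Gu et al. (2026a) approximates the maximum by a power utility.

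The closest work is Bayesian $\kappa$-Explorer (Gu et al., 2026b), which plans under the posterior mean of a Dirichlet model. Its main theorem gives, with high probability,

$$M_T\le\eta^{-1/\kappa}\,\frac{C^\star}{T}+\widetilde{\mathcal O}(T^{-4/3}).$$

The leading constant exceeds $C^\star$ for every fixed $\kappa$. The occupancy floor $\eta$ must lie below the entries of an unknown optimizer, and stationary occupancies are assumed to be stable uniformly over policies. No lower bound is given.

In this work, we keep their model and criterion but change the planner. The new planner forecasts the posterior variances at time $T$ and makes a small correction to its allocation each time the remaining budget halves. It attains the constant $C^\star$, improves the next term to order $T^{-3/2}$, and needs no floor or stability assumption. We also determine the optimal coefficient of $T^{-3/2}$ in $\mathbb EM_T$, with a remainder free of logarithms. These results require neither uniqueness nor nondegeneracy of the optimal allocation.

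Several ingredients come from other areas.

- Re-solving a fluid program gives bounded loss in revenue management (Jasin and Kumar, 2012; Bumpensanti and Wang, 2020).
- Maxima of Gaussians over optimal dual solutions arise in limit laws for random programs (Shapiro, 1991; Klatt et al., 2020).
- Yan et al. (2024) use a Gaussian correction for degenerate restless bandits. They assume a known model and a unique fluid optimum, and they lose logarithmic factors.
- Our analysis adapts the finite termination of proximal methods at sharp optima (Ferris, 1991) and Lindeberg's method for martingales (Bolthausen, 1982).

Section 2 fixes the model. Section 3 states the algorithm and its guarantees, and Section 4 evaluates $\Gamma^\star$ in two cases. Section 5 gives the analysis, with the longer proofs in the appendices.

## 2. Problem Formulation

The MDP has $S$ states, $A$ actions and kernel $P^\star$. We write $i=(s,a)$ for a pair, $s(i)$ for its state, and $p_i:=P^\star(\cdot\mid i)$. Unmarked norms are Euclidean, or operator norms for linear maps. The intrinsic complexity of pair $i$ is $c_i^\star:=1-\|p_i\|^2$. We keep the following two conditions of Gu et al. (2026b) and assume nothing else.

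**Assumption 1.** The MDP is communicating, and $c_i^\star>0$ for every $i$.

Let $N_t(i,s')$ count the transitions from $i$ to $s'$ among the first $t$, and let $N_t(i):=\sum_{s'}N_t(i,s')$. The rows have independent Dirichlet priors with parameters $\alpha_0(i,s')>0$. Define

$$\beta_t(i):=N_t(i)+\sum_{s'}\alpha_0(i,s'),\qquad \mu_t(i):=\frac{\alpha_0(i,\cdot)+N_t(i,\cdot)}{\beta_t(i)},\qquad c_t(i):=1-\|\mu_t(i)\|^2 .$$

The posterior variance, the precision and the criterion are

$$V_t(i):=\frac{c_t(i)}{\beta_t(i)+1},\qquad Q_t(i):=\frac1{V_t(i)},\qquad M_T:=\max_iV_T(i).\tag{1}$$

For a kernel $p$, let $B^{(p)}$ be the $S\times SA$ matrix with columns $e_{s(i)}-p(\cdot\mid i)$, and put $B:=B^{(P^\star)}$. The stationary occupancies and the allocation benchmark are

$$\mathcal D^{(p)}:=\{d\ge0:B^{(p)}d=0,\ \mathbf 1^\top d=1\},\qquad C^\star:=\min_{d\in\mathcal D^{(P^\star)}}\max_i\frac{c_i^\star}{d_i}.\tag{2}$$

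The set of minimizers is $\mathcal D^\star=\{d\in\mathcal D^{(P^\star)}:d\ge c^\star/C^\star\}$.

A *strategy* is any randomized, history-dependent rule for choosing actions. Probabilities are taken under the fixed kernel $P^\star$, from an arbitrary initial state. The letter $K$ denotes a positive constant that depends only on $P^\star$ and $\alpha_0$ and may change between occurrences. Constants in $O(\cdot)$ are of the same kind.

## 3. Bayesian Re-Solving Explorer

### 3.1 Algorithm

The inputs are the prior and the budget $T$. Episode $0$ uses the uniform policy $\pi_0$ for $\tau_0=t_1=\lceil\sqrt T\rceil$ steps. Episode $m\ge1$ starts at time $t_m$ with remaining budget $R_m:=T-t_m$ and lasts $\tau_m:=\lceil R_m/2\rceil$ steps.

**Precision Forecast.** If the remaining budget is spent according to $d$, the forecast of the final precision is

$$q_m(d)_i:=\frac{\beta_{t_m}(i)+1+R_md_i}{c_{t_m}(i)}.\tag{3}$$

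**Posterior-Mean Re-Solving.** The first plan solves the plug-in version of (2):

$$\psi_1\in\operatorname*{arg\,max}_{d\in\mathcal D^{(\mu_{t_1})}}\ \min_i\frac{d_i}{c_{t_1}(i)}.\tag{4}$$

Each later plan raises the smallest forecast while staying near the previous plan:

$$\psi_m:=\operatorname*{arg\,max}_{d\in\mathcal D^{(\mu_{t_m})}}\Big\{\min_iq_m(d)_i-R_m\|d-\psi_{m-1}\|^2\Big\}.\tag{5}$$

The episode policy is $\pi_m(a\mid s):=\psi_m(s,a)/\sum_b\psi_m(s,b)$. The denominator is positive because the posterior mean has full support.

> **Algorithm 1: Bayesian Re-Solving Explorer**
>
> 1. Take $\lceil\sqrt T\rceil$ uniformly random actions.
> 2. For $m=1,2,\dots$, while $R_m>0$: update the posterior, compute $\psi_m$ from (4) or (5), and run $\pi_m$ for $\lceil R_m/2\rceil$ steps.
> 3. Return $\mu_T$.

The algorithm solves one linear program and at most $\log_2T$ convex quadratic programs.

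### 3.2 Main Guarantee

The second-order term is defined through the dual of (2). The uniform policy induces an irreducible chain. Hence its stationary occupancy $\psi_0$ is strictly positive, and $B^\top h=0$ only for constant $h$. In particular, $B$ maps onto $\mathbf 1^\perp$. Since $C^\star=\min\{\mathbf 1^\top x:Bx=0,\ x\ge c^\star\}$, linear programming duality gives

$$C^\star=\max_{w\in\mathcal W}\langle w,c^\star\rangle,\qquad \mathcal W:=\{w\ge0:\ w=\mathbf 1-B^\top h_w\text{ for some }h_w\perp\mathbf 1\}.\tag{6}$$

The vector $h_w$ is unique and affine in $w$. Because $\langle w,\psi_0\rangle=1$ on $\mathcal W$, this set is a polytope that excludes $0$. Let $\mathcal W^\star$ be the face of maximizers in (6).

The transition noise is the martingale $Z_t$ with components $Z_t(i):=N_t(i,\cdot)-N_t(i)p_i\in\mathbb R^S$. For any array $z$ of this shape, set

$$L_w(z):=\sum_i\Big\langle h_w-\frac{2w_i}{c_i^\star}\,p_i,\ z(i)\Big\rangle,\qquad f(z):=\max_{w\in\mathcal W^\star}L_w(z).\tag{7}$$

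Choose $d^\star\in\mathcal D^\star$. Let $\xi(i)\sim\mathcal N\big(0,d_i^\star(\operatorname{diag}p_i-p_ip_i^\top)\big)$ be independent over $i$, and define

$$\Gamma^\star:=C^\star\,\mathbb Ef(\xi)\ \ge0.\tag{8}$$

Proposition 7 shows that $\Gamma^\star$ does not depend on the choice of $d^\star$.

**Theorem 1 (Maximum posterior variance).** *Under Assumption 1, Algorithm 1 has the following properties.*

*(a) For every $\delta\in(0,1)$ and $T\ge K\log^2(2/\delta)$, with probability at least $1-\delta$,*

$$\Big|M_T-\frac{C^\star}{T}-\frac{C^\star f(Z_T)}{T^2}\Big|\le\frac{K\log(2/\delta)}{T^2}\tag{9}$$

*and*

$$M_T\le\frac{C^\star}{T}+\frac{K\sqrt{\log(2/\delta)}}{T^{3/2}}.\tag{10}$$

*(b) For every $T\ge1$,*

$$\mathbb EM_T\le\frac{C^\star}{T}+\frac{\Gamma^\star}{T^{3/2}}+\frac K{T^2}.$$

**Theorem 2 (Matching lower bound).** *Under Assumption 1, for every $T\ge1$ and every strategy, including strategies that depend on $T$ and $P^\star$,*

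$$\mathbb EM_T\ge\frac{C^\star}{T}+\frac{\Gamma^\star}{T^{3/2}}-\frac K{T^2}.$$

**Corollary 3 (Bounded cost of learning).** *There is an integer $k$, depending only on $P^\star$ and $\alpha_0$, with the following property. For all $T\ge k$, Algorithm 1 with budget $T+k$ has expected maximum posterior variance at most that of any strategy with budget $T$.*

*Proof.* For $T\ge k$ we have $C^\star/T-C^\star/(T+k)\ge C^\star k/(2T^2)$. Take $k\ge4K/C^\star$, where $K$ is valid in both theorems. ∎

When the optimal allocation is unique, the algorithm is also asymptotically optimal at every confidence level, and its frequentist error meets the same benchmark.

**Corollary 4 (Unique allocation).** *Suppose in addition that $\mathcal D^\star=\{d^\star\}$.*

*(a) Under Algorithm 1, $T^{3/2}(M_T-C^\star/T)$ converges in law to $C^\star f(\xi)$.*

*(b) For every sequence of strategies and every $x\in\mathbb R$,*

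$$\limsup_{T\to\infty}\mathbb P\big(M_T\le C^\star/T+x/T^{3/2}\big)\le\mathbb P\big(C^\star f(\xi)\le x\big).$$

*(c) Under Algorithm 1, $\max_i\mathbb E\|\mu_T(i)-p_i\|^2\le C^\star/T+KT^{-3/2}$.*

## 4. Examples

For typical kernels the second-order term vanishes.

**Proposition 5 (Generic kernels).** *Let $S\ge2$. For prior-almost every $P^\star$, both $\mathcal D^\star$ and $\mathcal W^\star$ are singletons. For these kernels $f$ is linear, $\Gamma^\star=0$, and Algorithm 1 satisfies $\mathbb EM_T=C^\star/T+O(T^{-2})$.*

Corollary 4 and Proposition 5 are proved in Appendix C.

Symmetry can make the term positive. Suppose every row is uniform. Then $w(s,a)=1-h_w(s)$, every $w\in\mathcal W$ is optimal, and $C^\star=A(S-1)$. The vertices of $\mathcal W$ correspond to $h_w=\mathbf 1-Se_s$. Since each $\xi(i)$ sums to zero, $f(\xi)=S\max_s\big(-\sum_i\xi(i,s)\big)$. Therefore

$$\Gamma^\star=A(S-1)\sqrt S\;\mathbb E\max_{s\le S}g_s>0,$$

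where the $g_s$ are independent standard Gaussians. By Theorem 2, no strategy can improve the order $T^{-3/2}$ on this instance.

## 5. Theoretical Analysis

The proof has three steps. We first split the loss of an arbitrary strategy into noise and a nonnegative slack. We then show that Algorithm 1 ends with nearly balanced precisions, which makes its slack small. Combining the two gives both theorems.

By enlarging $K$, we may assume throughout that $T$ exceeds any given instance-dependent constant. We use the error bound of Hoffman (1952): for each matrix $\mathsf A$ there is a constant $K_{\mathsf A}$ such that, whenever $\{y:\mathsf Ay\le b\}$ is nonempty, its distance from any $x$ is at most $K_{\mathsf A}\|(\mathsf Ax-b)_+\|$.

### 5.1 Noise and Slack

Write $N_t$ for the vector $(N_t(i))_i$. Counting arrivals and departures at each state gives, for $t\le t'$,

$$B(N_{t'}-N_t)=e_{s_t}-e_{s_{t'}}+\sum_i\big(Z_{t'}(i)-Z_t(i)\big).\tag{11}$$

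Let $K_0:=\max_{w\in\mathcal W}\max_{s,s'}|h_w(s)-h_w(s')|$. Define the linearized precision $\bar Q$, the loss $W$ and the slack $U$ by

$$\bar Q_i:=\frac{N_T(i)}{c_i^\star}+\frac{2\langle p_i,Z_T(i)\rangle}{(c_i^\star)^2},\qquad W:=T-C^\star\min_i\bar Q_i,\qquad U:=W-f(Z_T)+K_0 .$$

**Lemma 6 (Pathwise accounting).** *Every strategy satisfies the following.*

*(a) For all $w\in\mathcal W$, $\ \sum_iw_ic_i^\star\bar Q_i=T-L_w(Z_T)+h_w(s_T)-h_w(s_0)$.*

*(b) $0\le U\le KT$, and $\operatorname{dist}(N_T,T\mathcal D^\star)\le K(1+\|Z_T\|+U)$.*

*(c) Fix $\gamma>0$. If $N_T(i)\ge\gamma T$ and $c_T(i)\ge c_i^\star/2$ for all $i$, then $\|Q_T-\bar Q\|\le K_\gamma(1+\|Z_T\|^2/T)$.*

*Proof.* For (a), substitute (11) into $\langle w,N_T\rangle=T-\langle h_w,BN_T\rangle$.

For $w\in\mathcal W^\star$, the left side of (a) is at least $T-W$. Hence $U\ge0$. The bound $U\le KT$ follows from $\|Z_T\|\le KT$. Moreover,

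$$\mathbf 1^\top N_T=T,\qquad\|BN_T\|\le K(1+\|Z_T\|),\qquad N_T(i)\ge\frac{c_i^\star(T-W)}{C^\star}-K\|Z_T\|.$$

Since $W\le U+K\|Z_T\|$, Hoffman's bound completes (b).

For (c), put $e:=\mu_T(i)-p_i=(Z_T(i)+O(1))/\beta_T(i)$. Then $c_T(i)=c_i^\star-2\langle p_i,e\rangle-\|e\|^2$, so

$$\frac1{c_T(i)}=\frac1{c_i^\star}+\frac{2\langle p_i,e\rangle}{(c_i^\star)^2}+O(\|e\|^2).$$

Multiply by $\beta_T(i)+1$. ∎

A strategy could try to reduce $\mathbb Ef(Z_T)$ by moving adaptively among the optimal allocations. The next result, proved in Appendix B, shows that this gains at most a constant.

**Proposition 7 (Gaussian comparison).** *The value $\mathbb Ef(\xi)$ is the same for all $d^\star\in\mathcal D^\star$. For every strategy,*

$$\big|\mathbb Ef(Z_T)-\sqrt T\,\mathbb Ef(\xi)\big|\le K\big(1+T^{-1/4}\,\mathbb EU\big).$$

### 5.2 Convergence Analysis

Let $\mathcal C:=\{z:Bz=0,\ \mathbf 1^\top z=0\}$ be the space of flow-preserving reallocations. For a vector $q$ of precisions, define

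$$\Lambda(q):=\max_{z\in\mathcal C}\min_i\Big(q_i+\frac{z_i}{c_i^\star}\Big),\qquad G(q):=\Lambda(q)-\min_iq_i .$$

The *imbalance* $G(q)\ge0$ measures how much a reallocation could raise the smallest precision.

**Lemma 8 (Imbalance).** *We have*

$$\Lambda(q)=\min_{w\text{ vertex of }\mathcal W}\frac{\sum_iw_ic_i^\star q_i}{\langle w,c^\star\rangle}.\tag{12}$$

*In particular, $G$ is positively homogeneous and $2$-Lipschitz. Some $z\in\mathcal C$ with $\|z\|\le KG(q)$ attains the maximum defining $\Lambda(q)$.*

*Proof.* The dual program minimizes $\sum_iy_ic_i^\star q_i$ over $y\ge0$ with $y\perp\mathcal C$ and $\langle y,c^\star\rangle=1$. Such a $y$ has the form $\lambda\mathbf 1-B^\top h$ with $\lambda=\langle y,\psi_0\rangle>0$. The feasible points are therefore exactly $w/\langle w,c^\star\rangle$ for $w\in\mathcal W$. A ratio of linear functions with positive denominator attains its minimum at a vertex, which gives (12).

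The system $z\in\mathcal C$, $z_i/c_i^\star\ge\Lambda(q)-q_i$ is feasible, and $z=0$ violates each inequality by at most $G(q)$. Hoffman's bound gives the last claim. ∎

Let $\nu:=\min_ic_i^\star/C^\star$. Put $\epsilon_0:=0$ and $\epsilon_m:=\max_i\|\mu_{t_m}(i)-p_i\|$ for $m\ge1$. Writing $\Delta_m$ for the increment over episode $m$, define

$$Y_m(s,a):=\Delta_mN(s,a)-\pi_m(a\mid s)\sum_b\Delta_mN(s,b),\qquad \zeta_m:=\frac{1+\|\Delta_mZ\|+\|Y_m\|}{\tau_m}.$$

**Lemma 9 (Executing a plan).** *If $m=0$ or $\psi_m\ge\nu/2$, then $\|\Delta_mN-\tau_m\psi_m\|\le K\tau_m(\zeta_m+\epsilon_m)$.*

**Lemma 10 (Re-solving restores balance).** *There is a constant $\theta^\star>0$ with the following property. Let $m\ge2$, and suppose that $\psi_{m-1}\ge\nu/2$ and*

$$\theta_m:=\epsilon_{m-1}+\epsilon_m+\frac{G(q_m(\psi_{m-1}))}{R_m}\le\theta^\star.$$

*Then $\|\psi_m-\psi_{m-1}\|\le K\theta_m$ and $G(q_m(\psi_m))=0$.*

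The imbalance is defined by the true kernel, yet the posterior-mean planner makes it exactly zero. Model errors therefore leave no imbalance to carry into the next episode. The corrections also have a small sum, so the plans stay strictly positive until few steps remain.

**Proposition 11 (Terminal balance).** *For $\ell\ge1$ and $T\ge K\ell^2$, with probability at least $1-Ke^{-\ell}$, Algorithm 1 satisfies*

$$\min_iN_T(i)\ge T/K,\qquad\|Z_T\|\le K\sqrt{T\ell},\qquad G(Q_T)\le K\ell.$$

Lemmas 9 and 10 and Proposition 11 are proved in Appendix A.

### 5.3 Combining the Bounds

**Proof of Theorem 1.** Work on the event of Proposition 11. There $c_T(i)\ge c_i^\star/2$, so Lemma 6(c) gives $\|Q_T-\bar Q\|\le K\ell$. Hence $G(\bar Q)\le K\ell$. By (12) and Lemma 6(a),

$$\Lambda(\bar Q)=\min_{w\text{ vertex of }\mathcal W}\frac{T-L_w(Z_T)+h_w(s_T)-h_w(s_0)}{\langle w,c^\star\rangle}.$$

Vertices outside $\mathcal W^\star$ have $\langle w,c^\star\rangle\le C^\star-1/K$, while $\|Z_T\|/T\le KT^{-1/4}$. The minimum is thus attained in $\mathcal W^\star$, and $C^\star\Lambda(\bar Q)\ge T-f(Z_T)-K_0$. It follows that $0\le U\le K\ell$ and

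$$C^\star/M_T=T-f(Z_T)+O(\ell).$$

Invert this relation, use $|f(Z_T)|\le K\sqrt{T\ell}$, and take $\ell=\log(K/\delta)$. This proves (9) and (10).

Let $D$ be $T^2$ times the left side of (9). We have shown that $\mathbb P(D+U>K\ell)\le Ke^{-\ell}$ for $1\le\ell\le\sqrt{T/K}$. Also, $D+U\le KT^2$ always. Integrating the tail gives $\mathbb E[D+U]\le K$, and Proposition 7 yields (b). ∎

**Proof of Theorem 2.** Realize the successive transitions out of each pair $i$ as an i.i.d. sequence with law $p_i$. Let $\mathcal E$ be the event that $\|Z_T\|\le T^{3/5}$ and that $c_T(i)\ge c_i^\star/2$ for every $i$ with $N_T(i)\ge T^{1/4}$. The Azuma–Hoeffding inequality and a union bound over the possible counts give $\mathbb P(\mathcal E^c)\le KT^{-2}$. We claim that, on $\mathcal E$,

$$M_T\ge\frac{C^\star}{T}+\frac{C^\star}{T^2}\Big(W-K\Big(1+\frac{\|Z_T\|^2}{T}\Big)\Big).\tag{13}$$

If $M_T\ge3C^\star/T$, this holds because $W\le T+K\|Z_T\|\le2T$.

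Otherwise, $Q_T(i)>T/(3C^\star)$ for all $i$. Since

$$c_T(i)\ge1-\|\mu_T(i)\|_\infty\ge\frac{\min_{s'}\alpha_0(i,s')}{\beta_T(i)},$$

this forces $N_T(i)\ge\sqrt T/K$. On $\mathcal E$ we then have $c_T(i)\ge c_i^\star/2$, and hence $N_T(i)\ge T/K$. Now (13) follows from Lemma 6(c) and the inequality $1/x\ge1/T+(T-x)/T^2$ at $x=C^\star/M_T$.

The right side of (13) is always at most $K$, and $\mathbb E\|Z_T\|^2\le T$. Therefore $\mathbb EM_T\ge C^\star/T+C^\star(\mathbb EW-K)/T^2$. Finally, Proposition 7 and $U\ge0$ give

$$\mathbb EW=\mathbb Ef(Z_T)+\mathbb EU-K_0\ge\sqrt T\,\mathbb Ef(\xi)+(1-KT^{-1/4})\mathbb EU-K\ge\sqrt T\,\mathbb Ef(\xi)-K.\qquad∎$$

## 6. Conclusion

Re-solving under the posterior mean attains the optimal expected maximum posterior variance up to $O(T^{-2})$ on every MDP satisfying Assumption 1. The first-order constant is $C^\star$. The second-order constant $\Gamma^\star$ is determined by the optimal dual face and vanishes for almost every kernel.

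The algorithm uses the budget $T$, and the remainder constants depend on the instance through Hoffman's bound. Bounds that are uniform over kernels, and the treatment of deterministic rows, are left open.

## References

- E. Bolthausen (1982). Exact convergence rates in some martingale central limit theorems. *Annals of Probability* 10.
- P. Bumpensanti and H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos and P. Auer (2011). Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*.
- W. C. Cheung (2019). Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466.
- M. C. Ferris (1991). Finite termination of the proximal point algorithm. *Mathematical Programming* 50.
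- X. Gu, U. Mitra and T. Javidi (2026a). $\kappa$-Explorer: Minimax active model estimation in MDPs. arXiv:2602.20404.
- X. Gu, U. Mitra and T. Javidi (2026b). Bayesian $\kappa$-Explorer for minimax model estimation in MDPs. arXiv:2611.25160.
- A. J. Hoffman (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.
- S. Jasin and S. Kumar (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37.
- M. Klatt, A. Munk and Y. Zemel (2020). Limit laws for empirical optimal solutions in stochastic linear programs. arXiv:2007.13473.
- A. Shapiro (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research* 30.
- S. Shekhar, T. Javidi and M. Ghavamzadeh (2019). Adaptive sampling for estimating multiple probability distributions. arXiv:1910.12406.
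- J. Tarbouriech and A. Lazaric (2019). Active exploration in Markov decision processes. *AISTATS*.
- J. Tarbouriech, S. Shekhar, M. Pirotta, M. Ghavamzadeh and A. Lazaric (2020). Active model estimation in Markov decision processes. *UAI*.
- C. Yan, W. Wang and L. Ying (2024). Achieving $\tilde{\mathcal O}(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

## Appendix A. Terminal Balance

### A.1 Proof of Lemma 9

For a policy $\pi$ with all entries at least $\nu/2$, consider the linear map

$$x\mapsto\Big(Bx,\ \mathbf 1^\top x,\ \big(x(s,a)-\pi(a\mid s)\textstyle\sum_bx(s,b)\big)_{s,a}\Big).$$

If $x$ is in its kernel, the state marginal of $x$ is an invariant signed measure of an irreducible chain and has total mass zero. Hence $x=0$. By compactness, the smallest singular value of this map is at least $1/K$ over all such $\pi$.

The policy $\pi_m$ is of this kind: $\pi_m\ge\psi_m$ entrywise, and $1/A\ge\nu$ covers $m=0$. Apply the map to $x=\Delta_mN-\tau_m\psi_m$. By (11) and $\|B\psi_m\|\le K\epsilon_m$, the first component has norm at most $K(1+\|\Delta_mZ\|+\tau_m\epsilon_m)$. The second is zero, and the third is $Y_m$. ∎

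### A.2 Proof of Lemma 10

**Changing the model.** Let $\widetilde B^{(p)}x:=(B^{(p)}x,\mathbf 1^\top x)\in\mathbf 1^\perp\times\mathbb R$. The map $\widetilde B:=\widetilde B^{(P^\star)}$ is onto, because $B$ maps onto $\mathbf 1^\perp$ and $\widetilde B\psi_0=(0,1)$. Fix a right inverse $\widetilde B^+$ and set $H_m:=I+\widetilde B^+(\widetilde B^{(\mu_{t_m})}-\widetilde B)$. For small $\epsilon_m$,

$$\widetilde BH_m=\widetilde B^{(\mu_{t_m})},\qquad\|H_m-I\|+\|H_m^{-1}-I\|\le K\epsilon_m.\tag{14}$$

Write $R=R_m$, $\theta=\theta_m$ and $\psi=\psi_{m-1}$. By (3) and (14), for all $d$ and $z$,

$$q_m\big(d+H_m^{-1}z/R\big)_i=q_m(d)_i+z_i/c_i^\star+O(\theta\|z\|).\tag{15}$$

For $z\in\mathcal C$, this displacement preserves the equality constraints of $\mathcal D^{(\mu_{t_m})}$.

**The correction is small.** The point $\bar d:=H_m^{-1}H_{m-1}\psi$ satisfies those equality constraints, and $\|\bar d-\psi\|\le K\theta$. Hence $\bar q:=q_m(\bar d)$ has $G(\bar q)\le KR\theta$.

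Take $z$ from Lemma 8 for $\bar q$. The point $\bar d+H_m^{-1}z/R$ is within $K\theta$ of $\psi$, so it is positive and feasible when $\theta^\star$ is small. By (15), its objective value in (5) is at least $\Lambda(\bar q)-KR\theta^2$.

Let $x:=\|\psi_m-\psi\|$. Applying (15) with $z=RH_m(\psi_m-\bar d)\in\mathcal C$ shows that the objective value of $\psi_m$ is at most

$$\Lambda(\bar q)+KR\theta(x+\theta)-Rx^2.$$

Optimality of $\psi_m$ gives $x^2\le K\theta x+K\theta^2$, so $x\le K\theta$. In particular, $\psi_m>0$.

**The imbalance vanishes.** Suppose $g:=G(q_m(\psi_m))>0$. Take $z$ from Lemma 8 for $q_m(\psi_m)$, so that $\|z\|\le Kg$. For small $\lambda>0$, the point $\psi_m+\lambda H_m^{-1}z/R$ is feasible.

By (15) and concavity of the minimum, moving to this point raises the first term of (5) by at least $\lambda g(1-K\theta)$. The penalty rises by at most $K\lambda\theta g+K\lambda^2g^2/R$. For small $\theta^\star$ and $\lambda$, this contradicts optimality. ∎

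### A.3 Proof of Proposition 11

Let $\rho\in(0,1)$ be a small constant, fixed in the induction step. Until then, the constants $K$ do not depend on $\rho$. We take $T/\ell^2$ sufficiently large in terms of $\rho$.

Let $n$ be the last index with $R_n\ge\ell/\rho^2$. Then $2\le n\le K\log T$ and $R_n\le3\ell/\rho^2$. For $1\le m<n$,

$$2^{n-m-1}\ell/\rho^2\le R_{m+1}\le\tau_m\le2R_{m+1}.$$

The coordinates of $\Delta_mZ$ and $Y_m$ are sums of $\tau_m$ bounded martingale differences. By the maximal Azuma–Hoeffding inequality, with probability at least $1-Ke^{-\ell}$,

$$\max_{t\le T}\|Z_t\|\le K\sqrt{T\ell},\qquad\zeta_0\le K\sqrt{\ell/\tau_0},\qquad\zeta_m\le K\sqrt{(n-m)\ell/\tau_m}\quad(1\le m<n).$$

Work on this event. It implies $\sum_{m=0}^{n-1}\zeta_m\le K\rho$.

**Initialization.** Lemma 9 gives $N_{t_1}(i)\ge\tau_0/K$ for all $i$, so $\epsilon_1\le K\zeta_0\le K\rho$. The point $H_1^{-1}d^\star$ is feasible in (4). Hence

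$$\min_i\psi_1(i)/c_i^\star\ge1/C^\star-K\rho,\qquad\text{and so}\qquad\psi_1\ge3\nu/4.$$

For $w\in\mathcal W^\star$ we have $\langle w,H_1\psi_1\rangle=1$. By (12), $\Lambda(\psi_1/c^\star)\le1/C^\star+K\rho$, where the division is entrywise. Since $q_1(\psi_1)=R_1\psi_1/c^\star+O(\sqrt T+\rho T)$, we obtain

$$G(q_1(\psi_1))\le K\rho T.$$

Lemma 9 now gives $N_{t_2}(i)\ge T/K$. Thus $\|\mu_t(i)-p_i\|\le K\sqrt{\ell/T}$ for all $t\ge t_2$. In particular, $\sum_{m\le n}\epsilon_m\le K\rho$, and every coefficient $c_t(i)$ used below is at least $c_i^\star/2$.

**Induction.** Let $1\le m<n$ and suppose $\psi_m\ge\nu/2$. The numerators of $q_{m+1}(\psi_m)$ and $q_m(\psi_m)$ in (3) are $O(T)$ and differ by $\Delta_mN-\tau_m\psi_m$. Their denominators differ by $O(\tau_m(\zeta_m+\epsilon_m)/T)$, because

$$\mu_{t_{m+1}}(i)-\mu_{t_m}(i)=\frac{\Delta_mZ(i)+\Delta_mN(i)\,(p_i-\mu_{t_m}(i))}{\beta_{t_{m+1}}(i)}.$$

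With Lemma 9, this gives $\|q_{m+1}(\psi_m)-q_m(\psi_m)\|\le K\tau_m(\zeta_m+\epsilon_m)$. Therefore

$$\theta_{m+1}\le K(\zeta_m+\epsilon_m+\epsilon_{m+1})+\frac{G(q_m(\psi_m))}{R_{m+1}}.$$

The last term is at most $K\rho$ for $m=1$. It is zero for $m\ge2$ whenever Lemma 10 applies in episode $m$. So if the lemma applies in episodes $2,\dots,m$, then $\theta_2+\dots+\theta_{m+1}\le K\rho$.

Fix $\rho$ small enough that this bound implies both $\theta_{m+1}\le\theta^\star$ and, through Lemma 10, $\|\psi_{m+1}-\psi_1\|\le\nu/4$. Then $\psi_{m+1}\ge\nu/2$, and the induction continues. We conclude that $G(q_n(\psi_n))=0$.

**The remaining steps.** Whatever the algorithm does after $t_n$, the numerators of $Q_T$ and $q_n(\psi_n)$ differ by at most $R_n$, and their denominators differ by $O(R_n/T)$. Hence $G(Q_T)\le KR_n\le K\ell$. ∎

## Appendix B. Proof of Proposition 7

### B.1 Invariance of the Covariance

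Fix $w^0\in\mathcal W^\star$. Let $X_t$ and $g(s)$ be the vectors with coordinates $L_w(Z_t)-L_{w^0}(Z_t)$ and $h_w(s)-h_{w^0}(s)$, indexed by the vertices $w$ of $\mathcal W^\star$. Then

$$f(Z_T)=L_{w^0}(Z_T)+F(X_T),$$

where $F$ returns the largest coordinate. The first term has mean zero. Let $\Sigma_i$ be the covariance of an increment of $X$ at pair $i$.

Call $i$ *free* if $w_i=0$ for all $w\in\mathcal W^\star$. At a free pair, $\sum_{s'}p_i(s')g(s')=g(s(i))$, and a transition to $s'$ changes $X$ by $g(s')-g(s(i))$. Hence

$$\Sigma_i=\sum_{s'}p_i(s')g(s')g(s')^\top-g(s(i))g(s(i))^\top=-\sum_sB_{s,i}\,g(s)g(s)^\top.$$

By complementary slackness, any $d,d'\in\mathcal D^\star$ differ only at free pairs. Since $B(d-d')=0$, the matrix $\Sigma:=\sum_id_i\Sigma_i$ is the same for all $d\in\mathcal D^\star$. So is $\mathbb Ef(\xi)$, which is the mean of $F$ under $\mathcal N(0,\Sigma)$.

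As $d>0$, every increment of $X$ lies in the range of $\Sigma$. If $\Sigma=0$, the proposition is immediate. Otherwise, choose coordinates on this range so that $\Sigma=I$. Then $F(x)=\max_{k\le n}\langle\lambda_k,x\rangle$ for fixed vectors $\lambda_k$. With $\Omega_t:=\sum_iN_t(i)\Sigma_i$, Lemma 6(b) gives

$$\Theta:=\sqrt T+\|\Omega_T-TI\|\le K(\sqrt T+\|Z_T\|+U)\le KT.\tag{16}$$

We use the filtration that includes the action $a_t$ at time $t$. Thus $\Omega_{t+1}$ is known at time $t$.

### B.2 Two Estimates

Let $\mathcal V$ be the finite set of normalized nonzero differences $\lambda_k-\lambda_l$. Let $\varphi_r$ be the density of $\mathcal N(0,r)$, and note that

$$\varphi_r\le\sqrt{r'/r}\;\varphi_{r'}\qquad(r\le r').\tag{17}$$

For a matrix $\mathbf R\succeq0$, write $\mathbf R[v]:=v^\top\mathbf Rv$. Let $u(x,\mathbf R)$ be the mean of $F$ under $\mathcal N(x,\mathbf R)$.

**Lemma 12 (Smoothing).**

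*(a) If $\mathbf R'\succ\mathbf R\succeq0$, then*

$$0\le u(x,\mathbf R')-u(x,\mathbf R)\le K\|\mathbf R'-\mathbf R\|\sum_{v\in\mathcal V}\varphi_{\mathbf R'[v]}(\langle v,x\rangle).$$

*(b) If $\mathbf R\succeq\sqrt T\,I$ and $y$ is distributed as an increment of $X$ at pair $i$, then*

$$|\mathbb Eu(x+y,\mathbf R)-u(x,\mathbf R+\Sigma_i)|\le K\sqrt{\operatorname{tr}(\mathbf R^{-1}\Sigma_i)}\sum_{v\in\mathcal V}\Sigma_i[v]\,\varphi_{4\mathbf R[v]}(\langle v,x\rangle).$$

*Proof.* The function $\sum_{k<l}|y_k-y_l|-\max_ky_k$ is a linear combination of the increasingly ordered coordinates of $y$. Its coefficients, $2k-n-1$ for $k<n$ and $n-2$ for $k=n$, are nondecreasing. By the rearrangement inequality it is a maximum of linear functions, and hence convex. Substituting $y_k=\langle\lambda_k,x\rangle$ and convolving with a Gaussian gives, for $\mathbf R\succ0$,

$$0\preceq\nabla^2u(x,\mathbf R)\preceq K\sum_{v\in\mathcal V}vv^\top\varphi_{\mathbf R[v]}(\langle v,x\rangle).\tag{18}$$

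Along $\mathbf R+\theta(\mathbf R'-\mathbf R)$, the derivative of $u$ in $\theta$ is $\frac12\operatorname{tr}((\mathbf R'-\mathbf R)\nabla^2u)$. By (17) and (18), it lies between zero and $\theta^{-1/2}$ times the bound in (a). Integrating over $\theta\in(0,1]$ proves (a).

For (b), let $\phi_{\mathbf R}$ be the density of $\mathcal N(0,\mathbf R)$ and put $|y|_{\mathbf R}^2:=y^\top\mathbf R^{-1}y$. For $\theta\in[0,1]$,

$$\|\nabla\phi_I(z+\theta y)\|\le Ke^{-\|z+\theta y\|^2/4}\le Ke^{\|y\|^2/4}\phi_{4I}(z).$$

After a change of coordinates, this gives

$$|\phi_{\mathbf R}(z+\theta y)-\phi_{\mathbf R}(z)|\le K|y|_{\mathbf R}\,e^{|y|_{\mathbf R}^2/4}\phi_{4\mathbf R}(z).$$

The Hessian of $F$ is a positive semidefinite matrix-valued measure, and $\nabla^2u(\cdot,\mathbf R)$ is its convolution with $\phi_{\mathbf R}$. The remainder of the second-order Taylor expansion of $u(x+y,\mathbf R)$ at $x$ therefore has absolute value at most

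$$K|y|_{\mathbf R}\,e^{|y|_{\mathbf R}^2/4}\;y^\top\nabla^2u(x,4\mathbf R)\,y.$$

Apply this both to the increment and to $y\sim\mathcal N(0,\Sigma_i)$. Their Taylor polynomials have equal means. In both cases $\mathbb E|y|_{\mathbf R}^2=\operatorname{tr}(\mathbf R^{-1}\Sigma_i)$, and

$$\mathbb E\big[\langle v,y\rangle^4e^{|y|_{\mathbf R}^2/2}\big]\le K\,\Sigma_i[v]^2.$$

The last bound holds because the left side is bounded for large $T$, vanishes when $\Sigma_i[v]=0$, and involves only finitely many $(i,v)$. Cauchy–Schwarz and (18) finish the proof. ∎

Fix $v\in\mathcal V$ and put

$$x_t:=\langle v,X_t\rangle,\qquad\omega_t:=\Omega_t[v],\qquad\sigma_t^2:=\omega_{t+1}-\omega_t,\qquad\Xi:=\exp\big(\|Z_T\|_\infty/\sqrt T\big).$$

**Lemma 13 (Weighted anticoncentration).** *We have $\mathbb E\Xi\le K$. Given a constant $K'$, for every $b\in[T,K'T]$ and every stopping time $\varsigma\le T$,*

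$$\mathbb E\Big[\Xi\,\varphi_{b-\omega_\varsigma}(x_\varsigma)\,\mathbf 1\{b-\omega_\varsigma\ge\sqrt T\}\Big]\le KT^{-1/2},$$

*where $K$ may also depend on $K'$.*

*Proof.* Bound $\Xi$ by the sum of $\exp(\pm Z_T(i,s')/\sqrt T)$ over all coordinates and signs, and fix one term. Tilt row $i$ by multiplying $p_i(s')$ by $e^{\pm1/\sqrt T}$ and renormalizing. Keep the strategy unchanged. By Hoeffding's lemma, the chosen term is at most $e^{1/8}$ times the likelihood ratio of the tilted trajectory law. This proves $\mathbb E\Xi\le K$. It also reduces the second claim to the same bound without $\Xi$, under the tilted expectation $\widetilde{\mathbb E}$.

The increment $y:=x_{t+1}-x_t$ has finitely many possible values and vanishes when $\sigma_t=0$. Hence $|y|\le K\sigma_t^2$, and

$$|\widetilde{\mathbb E}_ty|+|\widetilde{\mathbb E}_ty^2-\sigma_t^2|\le K\sigma_t^2T^{-1/2}.$$

For a constant $K_1$ chosen below, define

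$$\Psi(x,r):=\varphi_r(x)+K_1T^{-1/2}\chi(x,r),\qquad\chi(x,r):=\int_0^rz^{-1/2}\varphi_{r+z}(x)\,dz=\chi(x/\sqrt r,1).$$

The heat equation gives

$$\tfrac12\Psi_{xx}-\Psi_r=-K_1T^{-1/2}r^{-1/2}\varphi_{2r}.$$

Also $|\varphi_r'|\le Kr^{-1/2}\varphi_{2r}$ and $|\chi_x|\le Kr^{-1/2}$. Choose $K_1$ so that $|\varphi_r'\,\widetilde{\mathbb E}_ty|\le K_1\sigma_t^2T^{-1/2}r^{-1/2}\varphi_{2r}$. For $r\le K'T$, scaling gives $|\partial_x^k\partial_r^l\Psi|\le Kr^{-(1+k)/2-l}$ whenever $k+l\le3$.

Let $r_t:=b-\omega_t$. As long as $r_{t+1}\ge\sqrt T$, Taylor's formula yields

$$\widetilde{\mathbb E}_t\Psi(x_{t+1},r_{t+1})-\Psi(x_t,r_t)\le K\sigma_t^2\big(T^{-1}r_t^{-1/2}+r_t^{-2}\big).$$

Along every path, these bounds sum to at most

$$K\int_{\sqrt T}^b\big(T^{-1}r^{-1/2}+r^{-2}\big)\,dr\le KT^{-1/2}.$$

Stop at the earlier of $\varsigma$ and the first $t$ with $r_{t+1}<\sqrt T$. The claim follows from $\Psi(0,b)\le KT^{-1/2}$ and $\Psi(x,r)\ge\varphi_r(x)$. ∎

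### B.3 Telescoping the Gaussian Value

Set $\rho_j:=2^j\sqrt T$, $b_j:=T+2\rho_j$ and $\mathbf R_t^j:=b_jI-\Omega_t$. Assign to step $t<T$ the level

$$j_t:=\min\{j\ge0:\Omega_{t+1}\preceq(T+\rho_j)I\}.$$

Then $\mathbf R_{t+1}^{j_t}\succeq\sqrt T\,I$. For large $T$, the level starts at zero and rises by at most one per step. The final level $J:=j_{T-1}$ satisfies $\rho_J\le2\Theta$, so $\|\mathbf R_T^J\|\le5\Theta$. By (16), $b_j\le KT$ for every attainable level. Let $\varsigma_j$ be the first step at level $j$, or $T$ if there is none. We have

$$\begin{aligned}
F(X_T)-u(0,b_0I)={}&\sum_{t<T}\big[u(X_{t+1},\mathbf R_{t+1}^{j_t})-u(X_t,\mathbf R_t^{j_t})\big]\\
&+\sum_{j=1}^J\big[u(X_{\varsigma_j},\mathbf R_{\varsigma_j}^j)-u(X_{\varsigma_j},\mathbf R_{\varsigma_j}^{j-1})\big]-\big[u(X_T,\mathbf R_T^J)-u(X_T,0)\big].
\end{aligned}$$

By homogeneity, $u(0,b_0I)=\sqrt T\,\mathbb Ef(\xi)+O(1)$. Take expectations, applying Lemma 12(b) conditionally to the first sum and Lemma 12(a) to the other terms. This gives

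$$\big|\mathbb Ef(Z_T)-\sqrt T\,\mathbb Ef(\xi)\big|\le K+K\sum_{v\in\mathcal V}\mathbb E\sum_{j=0}^J(D_j+E_j).\tag{19}$$

Here, for each $v$, we write $r_t^j:=b_j-\omega_t$ and $\varepsilon_t^2:=\operatorname{tr}\big((\mathbf R_{t+1}^{j_t})^{-1}\Sigma_{(s_t,a_t)}\big)$, and

$$D_j:=\sum_{t:\,j_t=j}\varepsilon_t\sigma_t^2\,\varphi_{4r_t^j}(x_t),\qquad E_j:=\rho_j\,\varphi_{r_{\varsigma_j}^j}(x_{\varsigma_j})+\mathbf 1\{j=J\}\,\Theta\,\varphi_{r_T^j}(x_T).$$

In $D_j$ we used (17) to replace $r^j_{t+1}$ by $r^j_t$.

Suppose the pair $i=(s_t,a_t)$ is used $k$ times from step $t$ to the end of the current level. Then

$$\mathbf R_{t+1}^{j_t}\succeq\sqrt T\,I+(k-1)\Sigma_i\succeq k\Sigma_i,$$

so $\varepsilon_t^2\le K/k$. Each value of $k$ occurs at most once per pair and level. On every path, therefore,

$$\sum_{t:\,j_t=j}\varepsilon_t\le K\sqrt T,\qquad\sum_{t:\,j_t=j}\varepsilon_t^{5/3}\le KT^{1/6}.\tag{20}$$

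We bound (19) separately on two events.

**Large slack: $U>\sqrt T+\|Z_T\|$.** Every density in (19) is at most $T^{-1/4}$, so (20) gives $D_j\le KT^{1/4}$. Since $J+1\le2^J\le2\Theta/\sqrt T$, we obtain

$$\sum_{j\le J}(D_j+E_j)\le K\Theta T^{-1/4}\le KUT^{-1/4}.$$

This event contributes at most $KT^{-1/4}\mathbb EU$.

**Small slack: $U\le\sqrt T+\|Z_T\|$.** By (16), $\Theta^2/T\le K\Xi$. For $j\le J$ we have $2^j\le2\Theta/\sqrt T$, and hence

$$1\le\Theta/\sqrt T\le K2^{-j}\,\Xi.$$

Lemma 13, applied at $\varsigma_j$ and at $T$, shows that $E_j$ contributes at most $K2^{-j}$. Similarly, $D_j$ contributes at most $K2^{-j}\,\mathbb E[\Xi D_j]$. It remains to prove that $\mathbb E[\Xi D_j]\le K$.

Young's inequality with exponents $5/3$ and $5/2$ gives

$$\varepsilon\varphi_{4r}\le T^{-1/6}\varepsilon^{5/3}+T^{1/4}\varphi_{4r}^{5/2}\le T^{-1/6}\varepsilon^{5/3}+T^{1/4}r^{-3/4}\varphi_{4r}.$$

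By (20), the first term adds at most $K$ to $D_j$.

For the second term, let $\varsigma(y)$ be the first $t<T$ with $r_{t+1}^j\le y$, or $T$ if there is none. This is a stopping time. For a step $t$ at level $j$, the interval $[r_{t+1}^j,r_t^j)$ lies in $[\sqrt T,b_j)$ and has length $\sigma_t^2$. Every $y$ in it satisfies $\varsigma(y)=t$ and $4r_t^j\le r_t^j+6y\le7r_t^j$. By (17),

$$D_j\le K+KT^{1/4}\int_{\sqrt T}^{b_j}y^{-3/4}\,\varphi_{b_j+6y-\omega_{\varsigma(y)}}\big(x_{\varsigma(y)}\big)\,dy.$$

The variance in the integrand is always at least $\sqrt T$. Lemma 13 with $b=b_j+6y$ now gives

$$\mathbb E[\Xi D_j]\le K+KT^{-1/4}\int_0^{KT}y^{-3/4}\,dy\le K.$$

Summing the geometric series over $j$, the small-slack event contributes at most $K$. ∎

## Appendix C. Unique and Generic Optimizers

**Proof of Corollary 4.** Use the i.i.d. sequences from the proof of Theorem 2. Let $\widetilde Z(i)$ be the centered count vector of the first $\lfloor Td_i^\star\rfloor$ draws for pair $i$. The central limit theorem gives $\widetilde Z/\sqrt T\Rightarrow\xi$.

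On $\mathcal E\cap\{U\le T^{2/3}\}$, Lemma 6(b) gives $\|N_T-Td^\star\|\le KT^{2/3}$. By Kolmogorov's maximal inequality, we then have $\|Z_T-\widetilde Z\|\le T^{2/5}$, except on an event whose probability tends to zero uniformly over strategies.

For Algorithm 1, $\mathbb EU\le K$, so (9) proves (a).

For an arbitrary strategy, suppose $\mathcal E$ holds and $M_T\le C^\star/T+x/T^{3/2}$. Then (13) gives

$$C^\star\big(f(Z_T)+U\big)/\sqrt T\le x+o(1).$$

This implies $U\le T^{2/3}$ for large $T$. Outside the exceptional event, it follows that $C^\star f(\widetilde Z/\sqrt T)\le x+o(1)$. The portmanteau theorem and right-continuity of distribution functions prove (b).

For (c), take $\ell=\sqrt{T/K}$ in the proof of Theorem 1. Outside an event of probability $Ke^{-\sqrt{T/K}}$, we have $\beta_T(i)\ge T/K$ and $|\beta_T(i)-Td_i^\star|\le K(\sqrt T+\|Z_T\|)$. There,

$$\|\mu_T(i)-p_i\|^2\le\frac{\|Z_T(i)\|^2}{(Td_i^\star)^2}+\frac{K(\sqrt T+\|Z_T\|)^3}{T^3}.$$

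Orthogonality of martingale increments and Lemma 6(b) give

$$\mathbb E\|Z_T(i)\|^2=c_i^\star\,\mathbb EN_T(i)\le c_i^\star Td_i^\star+K\sqrt T.$$

Since $\mathbb E\|Z_T\|^3\le KT^{3/2}$ and $c_i^\star/d_i^\star\le C^\star$, part (c) follows. ∎

**Proof of Proposition 5.** Under the prior, Assumption 1 holds almost surely. The columns $B_i$ are independent and have densities on the $(S-1)$-dimensional space $\mathbf 1^\perp$. The following properties hold almost surely.

1. Any $S-1$ columns are linearly independent.
2. No $h\perp\mathbf 1$ satisfies $\langle B_i,h\rangle=1$ for $S$ distinct pairs. Indeed, the first $S-1$ equations determine $h$, and the last column avoids the resulting hyperplane.
3. The vector $Bc^\star$ is not in the span of any $S-2$ columns.

For property 3, fix $S-2$ columns and a pair $i$ outside them, and condition on all rows other than $p_i$. Choose a nonzero $g\perp\mathbf 1$ orthogonal to the fixed columns. Up to an additive constant,

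$$\langle g,Bc^\star\rangle=(1-\|p_i\|^2)\big(g(s(i))-\langle g,p_i\rangle\big).$$

Thus $\langle g,Bc^\star\rangle$ is a polynomial of degree three on the simplex, and its zero set has probability zero.

Take any $d\in\mathcal D^\star$ and $w\in\mathcal W^\star$. The vector $x:=C^\star d-c^\star$ satisfies $Bx=-Bc^\star$. By complementary slackness, it is supported on the zeros of $w$. Property 3 shows that $x$ has at least $S-1$ nonzero entries, and property 2 shows that $w$ has at most $S-1$ zeros. The support of $x$ therefore equals the zero set of $w$.

Since $d$ and $w$ were arbitrary, this set of $S-1$ pairs is the same for all optimizers. By property 1, it determines both $x$ and $h_w$. Hence $\mathcal D^\star$ and $\mathcal W^\star$ are singletons, $f$ is linear, and $\Gamma^\star=0$. The expansion follows from Theorems 1 and 2. ∎
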